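# The value of signals in minimizing regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player minimizes regret in a repeated game and observes only signals of his opponent's actions. We prove an invariance principle for every finite game with noisy signals. Up to a factor $1+o(1)$ and a polylogarithmic term, the minimax expected regret depends on the signals only through their Fisher information, whatever its rate of growth. This yields the exact rate at which one signaling structure can replace a noisy one in all games. In particular, the analogue of Blackwell's order for regret is the "less noisy" order of information theory. The principle fails, by an arbitrarily large factor, for approachability and for repeated games with incomplete information.

**JEL Classification:** C73, D81, D83.

**Keywords:** Regret, Partial Monitoring, Comparison of Experiments, Approachability.

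## 1 Introduction

Rustichini [23] extended Hannan's theorem [12] to a player who sees only a random signal of his opponent's action. He identified the payoff $\Phi_Q$ that this player can secure in the long run with a signaling structure $Q$. He closed with two questions: how signaling structures should be ranked, and how the speed of convergence depends on payoffs and signals. The questions belong together. The function $\Phi_Q$ depends only on which mixed actions $Q$ can distinguish, so it gives the same value to perfect observation and to a barely biased coin. The difference between these lies in the speed.

Later work has dealt with orders of magnitude. Lugosi, Mannor and Stoltz [17] gave the first general rates, and the total regret is always $O(n^{2/3})$ [22, 15]. For Hannan's benchmark there are four possible orders [3]. For Rustichini's benchmark Lattimore [16] characterized the exponent by an information ratio, and found a game with exponent $4/7$. These results do not compare two structures that give the same exponent.

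In this paper we make that comparison, with the sharp constant, in all finite games. We show that the regret is governed by the Fisher information of the signals, and we compute how many periods of one structure are needed to replace a period of another. We also show that this is a property of regret, and not of the games with incomplete information to which [23] reduces it.

The model for such a theorem is Blackwell's [4]. For repeated observation of a fixed parameter, see [21] on large sample comparisons and [13] on Gaussian limits of adaptive experiments. Here there is no fixed parameter, since the opponent reacts to every signal. The order we find was defined by Körner and Marton [14] for broadcast channels; its analytic descriptions are in [24, 18]. Gaussian limits are known for special repeated games with perfect monitoring [20, 8] and for prediction with expert advice [9]. There the scaling $\sqrt n$ is known in advance. Our proof uses neither a scaling nor a limit game.

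## 2 Description of the game

Player I has a finite action set $S$. We write $\Delta(S)$ for the probabilities on $S$. There is a finite set $E$ of experiments. A *signaling structure* $Q$ assigns to each $e\in E$ a stochastic matrix $Q_e$ from $S$ to a finite set of signals, with no zero column. We call $Q$ *noisy* if all entries are positive. We write $xQ=(xQ_e)_{e\in E}$.

A *game* consists of a finite action set $T$ for player II, a map $t\mapsto e(t)$ from $T$ onto $E$, and a payoff matrix $G$ on $S\times T$. Player II minimizes. We put $Q_t=Q_{e(t)}$. The model of [23] is the case $T=E$; allowing several actions for each experiment lets us vary the decision problem while the signals stay fixed.

In each period the players choose $s$ and $t$ simultaneously, and a signal is drawn from $Q_t(s,\cdot)$. Player II knows only his own past actions and signals. As in [23], player I knows the whole past. Let $g_n$ be the average payoff, and $f_n$ the frequency of the actions of player I, over $n$ periods. Rustichini's benchmark is

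$$\Phi_Q(x)=\max_{x':\,x'Q=xQ}\ \min_{y\in\Delta(T)}x'Gy .$$

When it equals Hannan's benchmark $\min_y xGy$, monitoring is called *statistically perfect*.

To decide whether $Q$ can replace $Q'$ we hold both to the same benchmark $\Phi=\Phi_{Q'}$. The minimax regret is

$$r_n(Q)=\min_\tau\max_\sigma\ \big[\,\mathbb E g_n-\Phi(\mathbb E f_n)\,\big],\qquad R_n(Q)=n\,r_n(Q),$$

where $\sigma$ and $\tau$ are the strategies of I and II. This form of expected regret is often called pseudo-regret. Objects attached to $Q'$ carry a prime.

The *gap* of a mixed action $y$ at $x$ is

$$D(y,x)=\max_{x':\,x'Q'=xQ'}x'Gy-\Phi(x)\ \ge 0 .$$

We call $x$ *critical* if no single $y$ has $D(y,x')=0$ for all $x'$ with $x'Q'$ near $xQ'$.

Finally, the *Fisher information* of experiment $e$ at $x$ is the quadratic form

$$J_{e,x}(v)=\sum_b\frac{(vQ_e)(b)^2}{(xQ_e)(b)},\qquad \sum_s v_s=0 .$$

It is defined for interior $x$, and for all $x$ if $Q$ is noisy.

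## 3 The Value of Signals: the Main Result

Rustichini's theorem implies $r_n(Q')\to0$. For $\lambda>0$ we study the finer statement that, for some constant $C$,

$$r_{\lceil\lambda n\rceil}(Q)\ \le\ (1+o(1))\,r_n(Q')+\frac{(\log n)^C}{n}. \tag{3.1}$$

In words, $\lambda$ periods with $Q$ are worth at least one period with $Q'$.

**Theorem 3.1 (Invariance principle).** *Fix a game. Let $Q$ and $Q'$ be noisy, and suppose that $vQ=0$ implies $vQ'=0$. If $J'_{e,x}\le\lambda J_{e,x}$ for every $e$ and every critical $x$, then (3.1) holds.*

Suppose in particular that two noisy structures distinguish the same mixed actions and have the same Fisher information at the critical points. Then $R_n(Q)/R_n(Q')\to1$, provided the regret grows faster than every power of $\log n$.

Now we let the game vary. Let $\eta(Q,Q')\in[0,\infty]$ be the infimum of the $\lambda$ such that $J'_{e,x}\le\lambda J_{e,x}$ for all $e$ and all interior $x$.

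**Theorem 3.2 (Rate of exchange).** *Let $Q,Q'$ be signaling structures and let $0<\lambda<\infty$.*

*(a) If $\lambda\ge\eta(Q,Q')$ and $Q'$ is noisy, then (3.1) holds in every game.*

*(b) If $\lambda\ge\eta(Q,Q')$ and $Q'$ is arbitrary, then (3.1) holds in every game with last term $(\log n)^C/\sqrt n$.*

*(c) If $\lambda<\eta(Q,Q')$, there are a game, in which $Q'$ is statistically perfect, and constants $c>c'>0$ such that for large $n$*
$$r_{\lceil\lambda n\rceil}(Q)\ge c/\sqrt n,\qquad r_n(Q')\le c'/\sqrt n .$$

So for noisy $Q'$, (3.1) holds in every game if and only if $\lambda\ge\eta(Q,Q')$.

The number $\eta$ has an interpretation in terms of mutual information. If $H$ is entropy, the Hessian of $x\mapsto H(xQ_e)$ is $-J_{e,x}$. Thus $\eta\le\lambda$ means that each function $\lambda H(xQ_e)-H(xQ'_e)$ is concave. Equivalently, $I(U;b')\le\lambda I(U;b)$ for every Markov chain $U\to s\to(b,b')$, where $b,b'$ are the signals of $Q_e,Q'_e$ (compare [24]). For $\lambda=1$ this says that $Q_e$ is *less noisy* than $Q'_e$.

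One might expect these results to follow from a central limit theorem for all repeated games with incomplete information. The next result rules this out. For matrices $(G^k)_{k\in K}$ put

$$R_n(Q)=\min_\tau\max_{k,\sigma}\ \mathbb E\sum_{i\le n}G^k(s_i,t_i). \tag{3.2}$$

This measures how fast the expected vector payoff approaches the negative orthant. It is also the largest value, over priors, of the $n$-period game with total payoffs in which only player I knows $k$.

**Theorem 3.3 (Failure for approachability).** *For every $M$ there are noisy structures with $\eta(Q,Q')\le1$, and a pair of matrices $G^k$, for which (3.2) is of order $\sqrt n$ under both structures, but $R_n(Q)\ge M R_n(Q')$ for large $n$.*

### 3.1 Examples

Let $S=\{-1,1\}$ and identify a mixed action with its mean $x$. A *report with bias $d$* equals $s$ with probability $(1+d)/2$ and $-s$ otherwise. Its Fisher information is $d^2/(1-d^2x^2)$.

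First let $Q'$ be such a report, with $0<d<1$, and let $Q$ reveal $s$ with probability $q$ and show a blank otherwise. The information of $Q$ is $q/(1-x^2)$, so $\eta=d^2/q$. By contrast, $Q'$ is a garbling of $Q$ only if $q\ge d$. Thus seeing the action in 1% of the periods is as good, in every game and in the sense of (3.1), as a report that is right 55% of the time. Blackwell's criterion would require 10%.

Next, for $d<1/2$, consider the two experiments:

i. a report with bias $d$;

ii. a report with bias $1/2$, delivered with probability $4d^2$.

The second has information $d^2/(1-x^2/4)$. It is therefore less noisy than the first, and the two have the same information at $x=0$. If player II has to guess $s$, then $0$ is the only critical point. By Theorem 3.1 the two experiments give asymptotically equal regret, whether observation is free or must be bought in each period. The same pair will prove Theorem 3.3.

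## 4 Preliminaries

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 4.1 The game with incomplete information

As in [23], we give player I a type. The function $\Phi$ is a concave polyhedral function of $xQ'$. Write $\Phi=\min_{k\in K}\phi^k$, where $K$ is finite and each $\phi^k$ is linear, depends only on $xQ'$, and attains the minimum somewhere. We also write $K$ for the number of types. Put

$$G^k(s,t)=G(s,t)-\phi^k(s),\qquad \Gamma_k=\phi^k-\Phi\ge0 .$$

Then the regret $R_n(Q)$ has the form (3.2), and

$$\max_{x':\,x'Q'=xQ'}x'G^ky=D(y,x)-\Gamma_k(x). \tag{4.1}$$

For $p\in\mathbb R^K_+$ let

$$V_n(p)=\min_\tau\sum_kp_k\max_\sigma\mathbb E\sum_{i\le n}G^k(s_i,t_i).$$

This function is concave, positively homogeneous and $Cn$-Lipschitz. By the minimax theorem $R_n(Q)=\max_{p\in\Delta(K)}V_n(p)$.

We use the standard recursive formula (see [19]): $V_0=0$ and $V_{n+1}=\mathcal TV_n$, where

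$$\mathcal Tf(p)=\max_{\mathbf x\in\Delta(S)^K}\min_t\Big\{\sum_kp_k\,G^k(x^k,t)+\mathbb E_tf(p+z)\Big\}. \tag{4.2}$$

Here $\bar x=\sum_kp_kx^k$, the signal $b$ has law $\bar xQ_t$, and $z$ is the change of belief:

$$z_k=p_k\Big(\frac{(x^kQ_t)(b)}{(\bar xQ_t)(b)}-1\Big).$$

To obtain (4.2), describe a strategy of II by its first mixed action $y$ and the vectors $w_{tb}\in\mathbb R^K$ that its continuations guarantee. The payoff is affine in $\mathbf x$ and in $(y_t,y_tw_{tb})$, so minimum and maximum can be exchanged.

For homogeneous $f$ the last term of (4.2) equals $\sum_bf\big((p_k(x^kQ_t)(b))_k\big)$. In this form the recursion holds on the whole orthant. Note also that $\mathbb E_tz=0$ and

$$\mathbb E_t\langle u,z\rangle^2=J_{e(t),\bar x}\Big(\sum_ku_kp_k(x^k-\bar x)\Big). \tag{4.3}$$

**Lemma 4.1.** *For $n\ge1$ we have $0\le V_n\le V_{n+1}\le(1+1/n)V_n$. In particular $V_{n+1}-V_n\le V_1$. The same holds for $V'_n$.*

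**Proof.** Type $k$ can repeat an $x$ with $\min_yxGy=\phi^k(x)$, so $V_n\ge0$. Since $\mathcal T$ is monotone, $V_n$ increases with $n$. For concave $g$, Jensen's inequality gives $\mathcal T(f+g)\le\mathcal Tf+g$. By induction $\frac{n-1}nV_n\le V_{n-1}$, and hence $V_{n+1}\le\mathcal TV_{n-1}+V_n/n$. ∎

### 4.2 Gaps and information

The following quantity is a version of the decision-estimation coefficient of [10], and is close to the information ratio of [16]:

$$\mathrm{dec}(\gamma)=\sup\ \min_y\sum_k\Big[D(y,x^k)-\gamma\sum_ty_t\,\chi^2(x^kQ'_t,\,x^0Q'_t)\Big].$$

The supremum is over $\mathbf x\in\Delta(S)^K$ and interior $x^0$, and $\chi^2(\mu,\nu)=\sum_b(\mu(b)-\nu(b))^2/\nu(b)$.

**Lemma 4.2.** *There are $\beta\ge0$ and $C$, depending only on the game and $Q'$, such that if $R\ge R_n(Q')$ and $C\le\gamma\le R$, then*
$$\mathrm{dec}(\gamma)\le C(R/\gamma)^\beta R/n .$$

**Proof.** We use a stopping argument of the kind in [16]. Let $0<d<\mathrm{dec}(\gamma)$. Choose $\mathbf x$ and $x^0$ such that for all $y$

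$$\sum_kD(y,x^k)\ge d+\gamma I(y),\qquad I(y)=\sum_{k,t}y_t\chi^2(x^kQ'_t,x^0Q'_t).$$

Fix a behavior strategy of II under $Q'$, with mixed action $y_i$ in period $i$. Let $P_k$ be the law of his history when player I always uses mixed actions with signal vector $x^kQ'$, and define $P_0$ in the same way. By choosing among these actions the worst one for $y_i$, player I forces regret $\mathbb E_k\sum_iD(y_i,x^k)$.

Put $c_0=1/(2K^2)$. Let $\nu$ be the first $i$ with $\sum_{l\le i}I(y_l)\ge c_0$, or $n$ if there is none. On every history

$$\sum_k\sum_{i\le\nu}D(y_i,x^k)\ge M:=\min(nd,c_0\gamma).$$

So for some $k$ the event $\{\sum_{i\le\nu}D(y_i,x^k)\ge M/K\}$ has $P_0$-probability at least $1/K$. This event is determined by the first $\nu-1$ periods. Over these periods the relative entropy of $P_k$ with respect to $P_0$ is at most $c_0$, since relative entropy is bounded by $\chi^2$. By Pinsker's inequality the event has $P_k$-probability at least $1/(2K)$. As $D\ge0$, we obtain

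$$R_n(Q')\ge c_0\min\big(n\,\mathrm{dec}(\gamma),\,c_0\gamma\big).$$

Hence $\mathrm{dec}(2R/c_0^2)\le R/(c_0n)$.

The function $\mathrm{dec}$ is nonnegative and nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. Such a function is eventually zero or is asymptotic to $c\gamma^{-\beta}$ for some $\beta\ge0$ (see [5]). The lemma follows. ∎

### 4.3 Smoothing a concave function

Let $f$ be continuous, concave and positively homogeneous on $\mathbb R^K_+$, with $0\le f\le M$ on $\Delta(K)$. Put $W=\{w:\langle p,w\rangle\ge f(p)\text{ for all }p\ge0\}$. The *smoothing of $f$ at height $\rho$* is

$$F(p)=-\rho\log\Big(\rho^{-K}\int_We^{-\langle p,w\rangle/\rho}\,dw\Big),\qquad p>0 .$$

This is the transform behind the entropic barrier of Bubeck and Eldan [6]. We use their Lemma 2: a centered log-concave random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$.

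**Lemma 4.3.** *The function $F$ is smooth and concave, and increases with $f$. On $\Delta(K)$ it satisfies $0\le F(p)-\rho\sum_k\log p_k\le M$. If $p>0$, $p+z>0$ and $a:=-\nabla^2F(p)(z,z)\le\rho/16$, then*

$$F(p+z)\le F(p)+\langle\nabla F(p),z\rangle-a/4,$$
$$|f(p+z)-f(p)-\langle\nabla F(p),z\rangle|\le C\rho,$$

*where $C$ depends only on $K$.*

**Proof.** The set $W$ shrinks as $f$ grows, and $M\mathbf 1+\mathbb R_+^K\subset W\subset\mathbb R_+^K$. This gives the monotonicity and the bounds. Let $\mu_p$ be the log-concave probability on $W$ with density proportional to $e^{-\langle p,w\rangle/\rho}$. Its mean is $\nabla F(p)$ and its covariance is $-\rho\nabla^2F(p)$.

Let $\sigma(s)$ be the standard deviation of $\langle z,w\rangle/\rho$ under $\mu_{p+sz}$, for $z\neq0$. Then $a=\rho\sigma(0)^2$, so $\sigma(0)\le1/4$. The derivative of $\sigma^2$ is minus a centered third moment, so $|(1/\sigma)'|\le1$. Hence $\frac45\sigma(0)\le\sigma(s)\le\frac13$ on $[0,1]$. Taylor's formula gives the first inequality.

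For $q>0$ let $w^*\in W$ satisfy $\langle q,w^*\rangle=f(q)$, and put $\zeta=(\langle q,w\rangle-f(q))/\rho\ge0$. Since $(W+w^*)/2\subset W$, we have $\int_We^{-\zeta}\ge2^{-K}\int_We^{-\zeta/2}$. That is, $e^{\zeta/2}$ has mean at most $2^K$ under $\mu_q$. So under $\mu_q$ the variable $\langle q,w\rangle$ has mean within $C\rho$ of $f(q)$, and standard deviation at most $C\rho$.

Take $q=p+z=(p+sz)+(1-s)z$. By the Cauchy–Schwarz inequality,

$$|\langle q,\nabla F(p)-\nabla F(q)\rangle|=\frac1\rho\Big|\int_0^1\mathrm{Cov}_{p+sz}\big(\langle q,w\rangle,\langle z,w\rangle\big)\,ds\Big|\le C\rho .$$

Thus $f(q)$ is within $C\rho$ of $\langle q,\nabla F(p)\rangle$, and $f(p)$ is within $C\rho$ of $\langle p,\nabla F(p)\rangle$. Subtracting gives the second inequality. ∎

### 4.4 A maximum principle

We need the following form of the Crandall–Ishii lemma.

**Lemma 4.4.** *Near $0\in\mathbb R^m$ let $v$ be upper semicontinuous with values in $[-\infty,\infty)$, let $u$ be continuous, and let $\varphi$ be a quadratic polynomial. Suppose that all three vanish at $0$ and that $v\le u+\varphi$. For every $\epsilon'>0$ there are points $\omega_1,\omega_2$ within $\epsilon'$ of $0$, and quadratic polynomials $P_1,P_2$, such that $v-P_1$ has a finite strict local maximum at $\omega_1$, $u-P_2$ has a strict local minimum at $\omega_2$, and*

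$$|\nabla P_1(\omega_1)-\nabla P_2(\omega_2)-\nabla\varphi(0)|\le\epsilon',\qquad\nabla^2P_1\le\nabla^2P_2+\nabla^2\varphi+\epsilon' I .$$

**Proof.** Put $\tilde v=\max(v,-1)-\varphi-\epsilon'|\omega|^2/8$. Maximize $\tilde v(\omega)-u(\omega')-L|\omega-\omega'|^2$ over a small closed ball. As $L\to\infty$ the maximizers tend to $(0,0)$, and the values of $\tilde v$ there tend to $0$. So the truncation is inactive for large $L$.

At a maximizer, Theorem 3.2 of [7] gives a limit of second-order superjets of $\tilde v$, and a limit of second-order subjets of $u$, with the same gradient and with Hessians $X\le Y$. Take actual jets close to these limits. Add a small positive definite form to the first and subtract it from the second, so that the extrema become strict. ∎

## 5 Proof of the Main Result

### Outline of the proof

Theorem 3.1 and parts (a) and (b) of Theorem 3.2 follow from Proposition 5.1 below. By (4.3), the hypothesis compares the covariances of the changes of belief. This would be enough if the value functions were nearly quadratic at the scale of one change. We have no such regularity, and we argue by contradiction as follows.

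i. In section 5.1 we add a penalty to $\lambda V'$ and find the first time at which $V$ reaches it. The penalty contains a smoothing of $V'$ itself.

ii. In section 5.2 we magnify a neighborhood of the contact point in the metric of the penalty. The limit argument of Barles and Souganidis [2] then gives quadratic test functions for $V$ and $V'$, at two different beliefs.

iii. In section 5.3 we move a strategy of player I from one belief to the other. This is where (4.1) and Lemma 4.2, which are special to regret, are needed.

Section 5.4 deduces the two theorems, except for part (c), which is proved in section 5.5.

Let $\kappa=1/n$ if $Q$ and $Q'$ are both noisy, and $\kappa=n^{-1/2}$ otherwise. With $\beta$ from Lemma 4.2, put

$$h=(\log n)^{2\beta+3},\qquad R=R_n(Q')+n\kappa h^5,\qquad N=\lceil\lambda n\rceil .$$

**Proposition 5.1.** *Suppose that $vQ=0$ implies $vQ'=0$, and that $J'_{e,x}\le\lambda J_{e,x}$ for all $e$ and all interior $x$ in a neighborhood of the critical set. Then $V_N\le\lambda V'_n+o(R)$ uniformly on $\Delta(K)$.*

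If $K=1$ then $V_n=0$, so we assume $K\ge2$. We use the three scales

$$\rho=R/h^4,\qquad\gamma=R/\log^2n,\qquad\alpha=Rh^2 .$$

Note that $R=O(n)$, $\kappa=o(R/n)$ and $\rho\ge n\kappa h$.

### 5.1 The first contact

Set $V_i=-\infty$ outside the orthant. For $\xi\in\mathbb R^K$ with $|\xi|\le1$ define

$$V_i^\xi(p)=V_i(q^-),\qquad q_k=e^{\xi_k}p_k,\qquad q^-=q-\frac{|q|_1}n\mathbf 1 .$$

This function is concave and homogeneous in $p$. On $\Delta(K)$ it is finite only where all $p_k\ge c/n$.

**Lemma 5.2.** *Let $i\ge1$ and $p\in\Delta(K)$, with $V^\xi_i(p)$ finite. There is an $\mathbf x$ with all $x^k_s\ge\kappa/|S|$ such that for every $t$*

$$V_i^\xi(p)\le\sum_kq_kG^k(x^k,t)+\mathbb E_tV^\xi_{i-1}(p+z)+C\kappa. \tag{5.1}$$

**Proof.** Let $\hat{\mathbf x}$ be optimal in (4.2) at $q^-$, and let $\hat x$ be its average with weights $q^-$. Define $\mathbf x$ by

$$q_kx^k=q_k^-\hat x^k+\frac{|q|_1}n\hat x .$$

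The map $q\mapsto q^-$ sends $(q_k(x^kQ_t)(b))_k$ to $(q^-_k(\hat x^kQ_t)(b))_k$. So (5.1) holds with error $C/n$.

Now mix each $x^k$ with the uniform distribution, giving the latter weight $\kappa$. This changes the payoff by $O(\kappa)$. It garbles the signal, so by concavity it does not decrease the continuation term. ∎

Fix $\epsilon\in(0,1/2)$. Let $F_j$ be the smoothing of $V'_j$ at height $\rho$. For $0\le i\le N$ put

$$j(i)=\lceil\epsilon n+i/\lambda\rceil,\qquad\Theta_i(p)=\epsilon F_{j(i)}(p)+\gamma\sum_k\log p_k,$$

$$M_i=\max_{p,\xi}\Big\{V^\xi_i(p)-\alpha|\xi|^2-\lambda V'_{j(i)}(p)-\Theta_i(p)\Big\}-\epsilon R\Big(1+\frac in\Big).$$

The maximum is over the compact set of $p\in\Delta(K)$ and $|\xi|\le1$ where $V_i^\xi(p)$ is finite.

By Lemma 4.1, $V'_j\le2R$ for $j\le2n$. By Lemma 4.3, $\Theta_i$ increases with $i$, and $-o(R)\le\Theta_i\le2\epsilon R$ on this compact set. In particular $M_0\le-\epsilon R/2$ for large $n$.

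It suffices to prove that $M_N<0$ for large $n$. Indeed, evaluating at $\xi=0$ and at the belief $(1-K/n)p+\mathbf 1/n$, and using Lemma 4.1, we then get

$$(1-K/n)V_N(p)\le\lambda V'_n(p)+C\epsilon R+O(1),$$

with $C$ independent of $\epsilon$.

Suppose instead that $M_N\ge0$ for infinitely many $n$. From now on we pass to subsequences freely, and constants may depend on $\epsilon$. Let $i_0\ge1$ be the first index with $M_{i_0}\ge0$. Let $(p^0,\xi)$ attain this maximum, and put $j_0=j(i_0)$.

Since $M_{i_0-1}<0$, the evaluation just made gives $V_{i_0-1}\le CR$ on $\Delta(K)$. Hence also $V_{i_0}\le CR$. Then $M_{i_0}\ge0$ forces $\alpha|\xi|^2\le CR$, that is,

$$|\xi|\le C/h. \tag{5.2}$$

On the space $\{z:\sum_kz_k=0\}$ define two norms:

$$\|z\|^2=\sum_k(z_k/p^0_k)^2,\qquad|z|_*^2=-\frac1\rho\nabla^2\Theta_{i_0}(p^0)(z,z).$$

We claim that

$$\gamma\|z\|^2\le\rho|z|_*^2\le4\alpha\|z\|^2. \tag{5.3}$$

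The left inequality holds because $F_{j_0}$ is concave. For the right one, put $\xi(p)=\xi+\log p^0-\log p$. Then $V_{i_0}^{\xi(p)}(p)$ does not depend on $p$. So $\lambda V'_{j_0}+\Theta_{i_0}+\alpha|\xi(p)|^2$ has a local minimum at $p^0$. This remains true if $V'_{j_0}$ is replaced by an affine function supporting it at $p^0$. The second-order condition gives the claim, since the Hessian of $|\xi(p)|^2$ at $p^0$ is $2\sum_k(1+\xi_k)(z_k/p_k^0)^2$.

### 5.2 Quadratic test functions

For each $n$, identify the space of $z$, with the norm $|\cdot|_*$, isometrically with $\mathbb R^{K-1}$. Put $\delta=R/(n\rho)=h^4/n$ and $\zeta=\lambda\nabla F_{j_0}(p^0)$. For $|\theta|\le1$ and $|z|_*\le\sqrt\epsilon/4$ define

$$u_n(\theta,z)=\frac1\rho\Big[\lambda V'_j(p^0+z)-\lambda V'_{j_0}(p^0)-\langle\zeta,z\rangle\Big]\qquad\text{at }\theta=\lambda\delta(j-j_0),$$

$$v_n(\theta,z)=\frac1\rho\Big[V^\xi_i(p^0+z)-V^\xi_{i_0}(p^0)-\langle\zeta+\nabla\Theta_{i_0}(p^0),z\rangle\Big]\qquad\text{at }\theta=\delta(i-i_0),$$

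where $0\le i\le i_0$. At other values of $\theta$, interpolate $u_n$ linearly and set $v_n=-\infty$. By (5.3) we have $\|z\|=o(1)$, so $p^0+z$ is positive.

The indices $j$ that occur lie between $\epsilon n/2$ and $2n$. By Lemma 4.1 the $u_n$ are therefore nondecreasing and uniformly Lipschitz in $\theta$. They are concave in $z$, and by Lemma 4.3 they are uniformly bounded. So a subsequence converges uniformly near $0$ to a continuous function $u$.

We have $M_i\le M_{i_0}$ and $\Theta_i\le\Theta_{i_0}$ for $i\le i_0$. Using Lemma 4.3, and $\log(1+s)\le s-s^2/4$ for $|s|<1$, we get

$$v_n\le u_n+\epsilon\theta-\tfrac14|z|_*^2+\frac{M_i-M_{i_0}}\rho+o(1). \tag{5.4}$$

Let $v(\omega)$ be the upper limit of $v_n(\omega')$ as $n\to\infty$ and $\omega'\to\omega$. Then $v$ is upper semicontinuous, $v(0)=u(0)=0$, and $v\le u+\epsilon\theta-|z|_*^2/4$.

Apply Lemma 4.4 with small $\epsilon'$. Let $a_1,a_2$ be the $\theta$-derivatives of $P_1,P_2$ at $\omega_1,\omega_2$, and let $X,Y$ be their Hessians in $z$. Since $u$ is nondecreasing in $\theta$ and concave in $z$, we obtain

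$$a_2\ge0,\qquad a_1\ge a_2+\epsilon/2,\qquad Y\le0,\qquad X\le Y-I/4. \tag{5.5}$$

These four objects do not depend on $n$.

The extrema are strict. So, along a subsequence, $v_n-P_1$ attains its maximum over a fixed ball at points tending to $\omega_1$, with $v_n$ bounded at these points. Their index $i$ is not $0$, because of (5.4) and $(M_0-M_{i_0})/\rho\to-\infty$. Likewise $u_n-P_2$, restricted to the grid in $\theta$, has minima tending to $\omega_2$.

Compare each extremum with the preceding period. We obtain a fixed $r>0$, indices $i,j\ge1$, beliefs $p^1,p^2$ within $|\cdot|_*$-distance $1$ of $p^0$, and linear forms $\ell_1,\ell_2$, such that $V_i^\xi(p^1)$ is finite and for $|z|_*\le r$

$$V^\xi_{i-1}(p^1+z)\le V^\xi_i(p^1)-(a_1-o(1))\frac Rn+\ell_1(z)+\frac\rho2X(z,z), \tag{5.6}$$

$$V'_{j-1}(p^2+z)\ge V'_j(p^2)-(a_2+o(1))\frac Rn+\ell_2(z)+\frac\rho{2\lambda}Y(z,z). \tag{5.7}$$

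### 5.3 Transferring the strategy of player I

Let $\mathbf x$ be given by Lemma 5.2 at $(i,p^1)$. Put $q_k=e^{\xi_k}p_k^1$ and $\bar x=\sum_kp^1_kx^k$. Under $\mathbf x$, every signal of either structure has probability at least $c/(n\kappa)$.

*The changes of belief are small.* Consider the concave function

$$\psi(z)=V^\xi_{i-1}(p^1+z)-V_i^\xi(p^1)-\ell_1(z).$$

By Lemma 4.1, $\psi(0)\ge-C$. By (5.5) and (5.6), $\psi(z)\le C-\rho|z|_*^2/8$ for $|z|_*\le r$. Since $\rho\to\infty$, concavity gives $\psi(z)\le C-\rho\min(|z|_*,r)^2/8$ for all $z$.

Now (5.1) implies $\mathbb E_t\psi(z)\ge-C$, so $\mathbb E_t\min(|z|_*,r)^2\le C/\rho$. As $\rho\ge n\kappa h$, it follows that

$$|z|_*=o(1)\ \text{ for all } t,b,\qquad\mathbb E_t|z|_*^2\le C/\rho. \tag{5.8}$$

We may therefore insert (5.6) into (5.1). Put

$$\bar D(y)=\sum_kq_kD(y,x^k),\qquad\bar\Gamma=\sum_kq_k\Gamma_k(x^k).$$

By (4.1) we obtain, for every $y$,

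$$\bar D(y)-\bar\Gamma\ge(a_1-o(1))\frac Rn-\frac\rho2\sum_ty_t\,\mathbb E_tX(z,z). \tag{5.9}$$

*From $Q$ to $Q'$.* By (5.9), no $y$ has zero gap at all the $x^k$. By (5.3) and (5.8), $(x^k-\bar x)Q\to0$, and hence $(x^k-\bar x)Q'\to0$. So every limit point of $\bar x$ is critical, and the hypothesis of the proposition applies at $\bar x$ for large $n$.

Let $z^1$ and $z^2$ be the changes of belief produced by $\mathbf x$ under $Q'$, starting from $p^1$ and $p^2$. Write $\mathbb E^1_t$ and $\mathbb E^2_t$ for the corresponding expectations. By (4.3), the covariance of $z^1$ is at most $\lambda$ times that of $z$. Thus (5.8) holds for $z^1$ too. Since $X\le0$, (5.9) gives, for every $y$,

$$\bar D(y)-\bar\Gamma\ge(a_1-o(1))\frac Rn+\mathcal I(y),\qquad\mathcal I(y):=-\frac\rho{2\lambda}\sum_ty_t\,\mathbb E^1_tX(z^1,z^1). \tag{5.10}$$

*From $p^1$ to $p^2$.* Put $w=\sqrt{\rho/\gamma}=\log n/h^2$. By (5.3), both $p^1$ and $p^2$ are within $\|\cdot\|$-distance $w$ of $p^0$. For a given action and signal let

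$$l_k=z^1_k/p^1_k,\qquad\bar l=\sum_kp_k^2l_k=\sum_k(p^2_k-p^1_k)l_k=O(w\|z^1\|).$$

When $p^1$ is replaced by $p^2$, the probability of the signal is multiplied by $1+\bar l$, and $z^2_k=p^2_k(l_k-\bar l)/(1+\bar l)$. So $\|z^2-z^1\|\le Cw\|z^1\|$, and by (5.3)

$$|z^2-z^1|_*\le Cw\sqrt{\alpha/\gamma}\;|z^1|_*=C\,\frac{\log^2n}h\,|z^1|_*=o(|z^1|_*).$$

In particular (5.7) applies to $z^2$. Since $Y\ge X+I/4$, there is a $c_1>0$ such that for large $n$ and all $y$

$$\frac\rho{2\lambda}\sum_ty_t\,\mathbb E_t^2Y(z^2,z^2)\ge-(1-c_1)\mathcal I(y).$$

In the recursion for $V'_j(p^2)$, restrict each type $k$ to mixed actions with signal vector $x^kQ'$. The continuation term is the same for all these choices. The minimax theorem, (4.1) and (5.7) now give a $y$ with

$$\sum_kp^2_k\big[D(y,x^k)-\Gamma_k(x^k)\big]\le(a_2+o(1))\frac Rn+(1-c_1)\mathcal I(y). \tag{5.11}$$

*The contradiction.* By (5.2), $|p^2_k/q_k-1|\le C/h$. Because $D$ and $\Gamma_k$ are nonnegative, the left side of (5.11) is at least

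$$(1-C/h)\big(\bar D(y)-\bar\Gamma\big)-2C\,\bar\Gamma/h .$$

Combine this with (5.10) and $a_1-a_2\ge\epsilon/2$. We obtain $\bar\Gamma\ge chR/n$.

Insert this bound in (5.10), which holds for every $y$. By (5.3) and (5.5),

$$\mathcal I(y)\ge c\gamma\sum_ty_t\,\mathbb E^1_t\|z^1\|^2\ge c\gamma\sum_{k,t}y_t\,\chi^2(x^kQ'_t,\bar xQ'_t).$$

Since the $q_k$ are bounded, we conclude that $\mathrm{dec}(c\gamma)\ge chR/n$. But Lemma 4.2 gives $\mathrm{dec}(c\gamma)\le C(\log n)^{2\beta}R/n$. This contradicts the choice of $h$, and Proposition 5.1 is proved. ∎

### 5.4 Final step

Maximizing over $p$ in Proposition 5.1 and dividing by $N$, we get

$$r_N(Q)\le(1+o(1))\,r_n(Q')+o(\kappa h^5).$$

The exponent in $h$ depends only on the game and $Q'$. Since $R_n(Q)$ increases with $n$, it is enough in each case to verify the hypotheses with an arbitrary $\lambda'>\lambda$ in place of $\lambda$.

For a noisy structure, $J_{e,x}$ and $J_{e,x'}$ agree up to a factor $1+C|x-x'|$. So the inequality assumed in Theorem 3.1 extends, with $\lambda'$, to a neighborhood of the critical set. This proves Theorem 3.1.

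If $\eta(Q,Q')\le\lambda$, then $vQ=0$ implies $vQ'=0$. So Theorem 3.2(b) is immediate.

For Theorem 3.2(a), let $x^\epsilon$ be $x$ mixed with the uniform distribution, with weight $\epsilon$ on the latter. Define $Q^\epsilon$ by $xQ^\epsilon=x^\epsilon Q$. It is a noisy garbling of $Q$, so $R_n(Q)\le R_n(Q^\epsilon)$. Its Fisher information at $x$ is $(1-\epsilon)^2J_{e,x^\epsilon}$. As $Q'$ is noisy,

$$J'_{e,x}\le(1+C\epsilon)J'_{e,x^\epsilon}\le(1+C\epsilon)\lambda J_{e,x^\epsilon}.$$

Hence $\eta(Q^\epsilon,Q')\le\lambda'$ for small $\epsilon$, and the proposition applies to $Q^\epsilon$. ∎

### 5.5 The converse

Let $\lambda<\eta(Q,Q')$. Choose $e$, an interior $x^0$, a direction $v$ and a number $\bar J>0$ with

$$J'_{e,x^0}(v)=1,\qquad J_{e,x^0}(v)\le\bar J<1/\lambda .$$

We construct a game whose difficulty is determined at $x^0$ in the direction $v$.

Fix a small $\epsilon>0$ and an integer $L\ge1/\epsilon$. For signals $b$ of $Q'_e$ put

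$$\phi(b)=\frac{(vQ'_e)(b)}{(x^0Q'_e)(b)},\qquad Z(b)=\big(\phi(b),\ \epsilon(\phi(b)^2-1)\big),\qquad g(x)=\sum_b(xQ'_e)(b)Z(b).$$

Then $g(x^0)=0$ and $g_1(v)=1$. Let $U=\{(\cos\frac{\pi l}L,\sin\frac{\pi l}L):0\le l\le L\}$. The game has $T=U\times E$, where the second coordinate is the experiment used, and

$$G(s,(d,e'))=1_{\{e'\ne e\}}-\langle d,g(s)\rangle .$$

Put $\psi(w)=\max_{d\in U}\langle d,w\rangle$. Since $g(x)$ depends only on $xQ'$, the structure $Q'$ is statistically perfect and $\Phi=-\psi\circ g$.

*Upper bound under $Q'$.* By the minimax theorem we may fix the prior on types and the strategy of player I. Let player II always use $e$, and choose $d$ to maximize $\langle d,\mu_i\rangle$, where $\mu_i=(m_i,\epsilon y_i)$ is the conditional mean of $Z(b_i)$ given his history. As in [1], the total payoff in the game of section 4.1 is at most

$$\mathbb E\Big[\psi\Big(\sum_iZ(b_i)\Big)-\sum_i\psi(\mu_i)\Big]. \tag{5.12}$$

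The function $\psi$ is sublinear and 1-Lipschitz. It is nondecreasing in its second coordinate, and is unchanged when that coordinate is replaced by its positive part.

Let $M_i=\sum_{l\le i}(\phi(b_l)-m_l)$. Let $\nu$ be the first $i$ with $\sum_{l\le i}y_l^+\ge n^{3/4}$, or $n$ if there is none. Put

$$w=(M_\nu,0)+\sum_{l\le\nu}(m_l,\epsilon y_l^+),\qquad M=M_n-M_\nu .$$

The second coordinate of $\sum_i(Z(b_i)-\mu_i)$ has mean absolute value at most $C\epsilon\sqrt n$. So (5.12) is at most

$$\mathbb E|M_\nu|+\mathbb E\big[\psi(w+(M,0))-\psi(w)\big]+C\epsilon\sqrt n .$$

If $\nu=n$ then $M=0$. If $\nu<n$ then $w_2\ge\epsilon n^{3/4}$. In the upper half plane the maximizer $d(w)$ is within $2\epsilon$ of $w/|w|$. Hence

$$\psi(w+(M,0))-\psi(w)\le d_1(w)M+4\epsilon|M|+2M^2/|w|.$$

The first term has mean zero, so the expectation is at most $C\epsilon\sqrt n+o(\sqrt n)$.

The martingale $M_i$ has bounded increments, with conditional variances at most $1+y_i$. Up to $\nu$ these sum to at most $n+n^{3/4}+C$. Append independent fair signs until the sum reaches that level; this can only increase the mean absolute value. The martingale central limit theorem [11, Corollary 3.1], together with the bound on second moments, then gives $\mathbb E|M_\nu|\le(\sqrt{2/\pi}+o(1))\sqrt n$. Therefore

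$$R_n(Q')\le\big(\sqrt{2/\pi}+C\epsilon+o(1)\big)\sqrt n, \tag{5.13}$$

with $C$ independent of $\epsilon$.

*Lower bound under $Q$.* We use the function of Mertens and Zamir [20]. Let $f(m)$ be twice the standard normal density at its $(1+m)/2$ quantile. Then $f$ is even, $ff''=-1$, $f(0)=\sqrt{2/\pi}$ and $f(\pm1)=0$.

Player I draws a fair sign $k$. Since $\Phi\le-kg_1$, the regret in $N$ periods is at least the expected total of $G(s_i,t_i)+kg_1(s_i)$. Let $m$ be the mean of $k$ given the history of II, and let $\theta$ be the number of periods left. Until $|m|\ge1-\epsilon$ or $\theta\le\epsilon N$, type $k$ plays

$$x^0+\frac{a(k-m)}{1-m^2}\,v,\qquad a=\frac{f(m)}{\sqrt{\bar J\theta}} .$$

This is a mixed action for large $N$. Afterwards he plays $x^0$, which gives a nonnegative payoff.

Before stopping, the average mixed action is $x^0$, so the conditional stage payoff is $a+1_{\{e'\ne e\}}$. The change in $m$ is $O(N^{-1/2})$, has mean zero, and has variance $a^2J_{e',x^0}(v)$. By Taylor's formula, the expected decrease of $\sqrt{\theta/\bar J}\,f(m)$ in one period is

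$$\frac a2+\frac a2\cdot\frac{J_{e',x^0}(v)}{\bar J}+O(1/N).$$

For $e'=e$ this is at most $a+O(1/N)$. For $e'\ne e$ it is at most $1$ when $N$ is large. Summing up to the stopping time, we find

$$R_N(Q)\ge\big(\sqrt{2/\pi}-f(1-\epsilon)-\sqrt\epsilon-o(1)\big)\sqrt{N/\bar J}. \tag{5.14}$$

Take $N=\lceil\lambda n\rceil$. Since $\lambda\bar J<1$, (5.13) and (5.14) prove Theorem 3.2(c) for small $\epsilon$. ∎

## 6 Approachability

We prove Theorem 3.3. In the game below, player I can gain only when the belief is very close to one point. The value has a sharp peak there, so the first absolute moment of the change of belief matters instead of its variance.

Let $k\in\{-1,1\}$, $s=(a,o)\in\{-1,1\}^2$ and $E=\{0,1\}$. Fix $d<1/2$. In both structures experiment $0$ reports $o$ with bias $1/2$. Experiment $1$ reports on $a$: it is experiment (i) of section 3.1 under $Q'$, and experiment (ii) under $Q$. Both structures are noisy, and $\eta(Q,Q')\le1$.

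Player II chooses an experiment $e$, a sign $\varsigma$, and one of the five functions $\varphi\in\{0,\ ko\pm k,\ ko\pm o\}$. The payoff is

$$G^k=e+ka+\varsigma a+L\varphi(k,o),\qquad L=4/d^2 .$$

Describe a belief by $m=\mathbb Ek$. Put $\mu=|m|(1-|m|)$, $c_a=\mathrm{Cov}(k,a)$ and $c_o=\mathrm{Cov}(k,o)$. After minimizing over $\varsigma$ and $\varphi$, the stage payoff is

$$e+\mathbb E(ka)-|\mathbb Ea|-L\big(\max(|m|,|\mathbb Eo|)-\mathbb E(ko)\big)^+\ \le\ e+c_a-L(\mu-c_o)^+. \tag{6.1}$$

Let $m'$ be the next belief. Bayes' rule gives $|m'-m|\ge|c_o|/3$ for experiment $0$. For experiment $1$ it gives $\mathbb E|m'-m|=\Lambda|c_a|$, where $\Lambda=d$ under $Q'$ and $\Lambda=2d^2$ under $Q$. We show that under either structure

$$(1-o(1))\sqrt{2n/\Lambda}\ \le\ R_n\ \le\ \sqrt{8n/\Lambda}+O(\log n). \tag{6.2}$$

Then $\liminf R_n(Q)/R_n(Q')\ge(8d)^{-1/2}$, which proves the theorem for small $d$.

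*Lower bound.* Playing $a=o=k$ shows that $V_n(\pm1)\ge0$. By concavity $V_n(m)\ge(1-|m|)V_n(0)$. At $m=0$ let $o$ be an independent fair sign, and let $\mathbb E(a\mid k)=ck$ with $c=\min\{1,1/(\Lambda V_n(0))\}$.

The stage payoff is then $e+c$. Experiment $0$ reveals nothing, and experiment $1$ lowers the continuation value by at most $\Lambda cV_n(0)\le1$. So (4.2) gives $V_{n+1}(0)\ge V_n(0)+c$. Eventually $V_n(0)^2$ grows by at least $2/\Lambda$ in each period.

*Upper bound.* Let $\chi$ solve $\chi''=-1/(\mu+1/n)$ on $[-1,1]$, with $\chi(\pm1)=0$. Then $0\le\chi\le C\log n$. Put $v=\sqrt{2n/\Lambda}$ and

$$U(m)=v(1-|m|)+\frac{336}\Lambda\chi(m).$$

Both terms are concave. We claim that

$$\mathcal TU\le U+\frac2{\Lambda v}+\frac4{\Lambda n}.$$

Since $V_0\le U$, iterating this inequality gives the upper bound in (6.2).

Fix $\mathbf x$, and note that $c_a\le1-m^2$. If $v(\Lambda c_a-2|m|)\ge2$, player II uses experiment $1$. The first term of $U$ then falls in expectation by at least $2$, which covers the stage payoff.

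Otherwise he uses experiment $0$. Treating $|m|\le1/2$ and $|m|>1/2$ separately, we see that in this case

$$c_a\le\frac2{\Lambda v}+\frac{4\mu}\Lambda .$$

If $c_o\le\mu/2$, the last term of (6.1) cancels $4\mu/\Lambda$, because $L\ge8/\Lambda$. If $c_o>\mu/2$, then $|m'-m|\ge\mu/6$. As $\mu$ is 1-Lipschitz in $m$, the function $\chi$ then falls in expectation by at least

$$\frac{(\mu/6)^2}{2(7\mu/6+1/n)}\ge\frac{\mu-1/n}{84}.$$

The claim holds in both cases. ∎

## 7 Conclusion

Rustichini's function $\Phi_Q$ says what a signaling structure achieves in the limit. For noisy structures, the Fisher information determines how fast the limit is reached, including the leading constant, unless the total regret is at most polylogarithmic. The number $\eta(Q,Q')$ is then the exact rate of exchange between two structures. Theorem 3.3 shows that regret and approachability value information differently, although one is proved from the other.

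Some questions remain. When $Q'$ has zero entries, Theorem 3.2(b) gives the sharp comparison only for total regret somewhat larger than $\sqrt n$. At the scale $\sqrt n$ a rare signal can move the belief a long way, and we do not know the right order there. We have also not treated an opponent who fixes his actions in advance, or the criterion $\mathbb E[g_n-\Phi(f_n)]$, in which the benchmark is inside the expectation. Finally, the proof uses compactness and gives no rate for the term $o(1)$ in (3.1).
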